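\documentclass[10pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage[american]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbf}{\operatorname{dbf}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Approximation Schemes for global-EDF Schedulability of Constrained-Deadline Sporadic Tasks on Identical Multiprocessors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known exact tests for global-EDF take time exponential in the number $n$ of tasks, and the known efficient tests are only guaranteed to be accurate within a speed factor of about $2-1/m$ on $m$ CPUs. We give tests for constrained-deadline sporadic tasks that are accurate within a speed factor $1+\eps$. For fixed $\eps$, the first is quasi-polynomial in $n$ and in the largest deadline $D_{\max}$ when $m$ and the number of distinct relative deadlines are at most polylogarithmic. The second is polynomial for arbitrary $m$ when the ratio of the largest period to the smallest execution time is bounded. A third test is quasi-polynomial in $n$ and $D_{\max}$ for all systems, but its counterexamples may also reorder nearly equal deadlines and use a fraction $\eps$ fewer CPUs. All three rest on a property of every preemptive fixed-job-priority scheduler: each deadline miss recurs, at slightly lower speed, in a short window that starts from an empty system and whose length does not depend on the hyperperiod.
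\end{abstract}

\section{Introduction}\label{sec:intro}

A hard real-time system must be shown to meet its deadlines before it is deployed. For Earliest Deadline First (EDF) upon one CPU the analysis is simplified by the fact that an idle instant erases the past. Exact analysis of sporadic tasks is strongly coNP-complete even there~\cite{EY15}, but any accuracy $1+\eps$ in the CPU speed can be reached in polynomial time~\cite{AS04}. Upon several CPUs under {\em global} scheduling, one CPU may idle while the others carry work forward, and no worst-case release pattern is known. Two questions follow. How much of the past must be examined to explain a deadline miss? And can a test for global-EDF be made as accurate as desired without enumerating the states of the system?

\paragraph{Related work.} Consider periodic tasks with largest offset $O_{\max}$, hyperperiod $P$ and total execution time $C_\tau$. Leung~\cite{Leung89} proposed simulating until $O_{\max}+2P$. Goossens and Meumeu Yomsi~\cite{GM10}, whose paper is our starting point, traced the error in this proposal to a uniprocessor argument about busy CPUs. They exhibited a transient of more than $42$ hyperperiods and proved by monotonicity that $O_{\max}+(C_\tau+1)P$ suffices. Later intervals~\cite{NMG13,GGC13} are also measured in hyperperiods.

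For sporadic tasks, the exact tests~\cite{BC07,BM12,GGL13} explore a number of states exponential in $n$. Many efficient sufficient tests exist, e.g.,~\cite{GFB03,Baruah07,BCL09}. The best guarantee we know of is due to Bonifaci, Marchetti-Spaccamela and Stiller~\cite{BMS12}: their test concludes either that the system is infeasible or that global-EDF schedules it at speed $2-1/m+\eps$. No test that compares EDF with an optimal scheduler can go below $2-1/m$~\cite{PSTW02}. This barrier does not apply if the test is compared with the behavior of global-EDF itself, but we are not aware of an earlier test that exploits this to obtain a better guarantee.

\paragraph{This research.} We first prove that a deadline miss is reproduced at speed $1/(1+\eps)$ by the jobs released in the last $O(\eps^{-1}D_{\max}\log(2C_\tau/C_{\min}))$ time units (Theorem~\ref{thm:window}). This takes the place of the idle-instant argument, and it shows that Leung's interval is valid given a suitable speed margin.

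Our main contribution is a family of tests for constrained-deadline sporadic tasks. Each either certifies that the system is schedulable, or returns a legal release pattern with a deadline miss at speed $1/(1+\eps)$.
\begin{itemize}
\renewcommand{\labelitemi}{$\triangleright$}
\item For systems with $k$ distinct relative deadlines, and arbitrary execution times and periods, the running time is $\exp(O(km^3\eps^{-6}\log^3(nD_{\max}/\eps)))$ (Theorem~\ref{thm:few}).
\item For all systems the running time is $\exp(O(\eps^{-6}\log^5(nD_{\max}/\eps)))$, if the miss is allowed to occur upon $\lceil(1-\eps)m\rceil$ CPUs and with the scheduler misreading each relative deadline by a factor of at most $1+\eps$ (Theorem~\ref{thm:all}).
\item For systems with $T_{\max}/C_{\min}\le\rho$ and any $m$, the running time is $n^{(\rho/\eps)^{O(1)}}$ (Theorem~\ref{thm:ratio}). It cannot be made polynomial in $1/\eps$ unless $\mathrm{P}=\mathrm{NP}$.
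\end{itemize}
These are complexity results, and we do not claim that the tests are practical. The link between monotonicity and $\ell_1$-contraction is classical~\cite{CT80}. So are rounding to few types~\cite{HS87}, linear grouping~\cite{FL81}, and splitting a sequence recursively at an extremum~\cite{V80}.

\paragraph{Paper organization.} Section~\ref{sec:model} fixes the model. Section~\ref{sec:prop} compares schedules and derives the short window. Section~\ref{sec:tests} builds the tests, and Section~\ref{sec:concl} lists what remains open.

\section{System model}\label{sec:model}

\subsection{Task specifications}

A system $\tau\equals\{\tau_1,\ldots,\tau_n\}$ of independent sequential tasks runs upon $m<n$ identical CPUs. Task $\tau_i$ has a worst-case execution time $C_i$, a relative deadline $D_i$ and a period $T_i$. These are positive integers with $C_i\le D_i\le T_i$. We write $C_{\min}$, $D_{\max}$, $T_{\max}$ for the extreme values, $C_\tau\equals\sum_iC_i$ and $\delta\equals\min_iC_i/D_i$.

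A job $j$ has a release time $r_j$, an execution requirement $c_j$ and a deadline $d_j>r_j$. A {\em scenario} of $\tau$ is a finite set of jobs, each belonging to a task, such that the jobs of $\tau_i$ have $c_j=C_i$ and $d_j=r_j+D_i$ and are released at least $T_i$ apart. Release times are real numbers. Tasks are thus {\em sporadic}, except where we say that they are {\em periodic}. In that case $\tau_i$ is released at $O_i,O_i+T_i,\ldots$, and $P$ is the least common multiple of the periods.

\subsection{Scheduler specifications}

A Fixed-Job-Priority (FJP) schedule is given by a strict total order on the jobs. A job is {\em active} from its release until it completes or reaches its deadline. At each instant the $m$ active jobs of highest priority run, or all active jobs if there are fewer. Preemptions and migrations are free. At speed $s$ a running job receives $s$ units of work per time unit; the speed is $1$ unless stated otherwise. A job unfinished at its deadline {\em misses} it and is then discarded. Discarding has no effect on whether some miss occurs. An order is a {\em global-EDF order} if earlier deadlines have higher priority.

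\section{Definitions and properties}\label{sec:prop}

Throughout, $0<\eps<1$ and $x^+\equals\max\{x,0\}$.

\begin{definition}[Schedulability]
The system $\tau$ is {\em schedulable} at speed $s$ if no scenario has a miss at speed $s$ under any global-EDF order.
\end{definition}

\begin{definition}[$\eps$-test]
An {\em $\eps$-test} is an algorithm that either accepts $\tau$, in which case $\tau$ is schedulable at speed $1$, or returns a scenario in which global-EDF misses a deadline at speed $1/(1+\eps)$.
\end{definition}

An $\eps$-test is therefore a sufficient test that accepts every system schedulable at speed $1/(1+\eps)$.

\begin{lemma}\label{lem:count}
Let $\cS$ and $\cS'$ be schedules upon $m$ CPUs with the same priority order, and let $Z$ be a set of jobs. Suppose that, at some instant, every job of $Z$ active in $\cS'$ is active in $\cS$, and every job outside $Z$ active in $\cS$ is active in $\cS'$. Then $\cS$ runs at least as many jobs of $Z$ as $\cS'$ at that instant.
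\end{lemma}

\begin{proof}
Pass from the active set of $\cS'$ to that of $\cS$ by inserting jobs of $Z$ and deleting jobs outside $Z$, one at a time. An inserted job either waits, or runs and displaces at most one job. A deletion stops no other job. So no step decreases the number of running jobs of $Z$.
\end{proof}

Let $a_j(t)$ and $a'_j(t)$ be the remaining work of $j$ in $\cS$ and $\cS'$. By convention this is the whole requirement for $t\le r_j$, and $0$ for $t>d_j$. These functions are left-continuous and piecewise linear, and $j$ misses its deadline in $\cS$ if and only if $a_j(d_j)>0$. The {\em excess} of $\cS$ over $\cS'$ is
\[
\Phi(t)\equals\sum_j\bigl(a_j(t)-a'_j(t)\bigr)^+ .
\]

\begin{lemma}\label{lem:contract}
Let $\cS$ and $\cS'$ be unit-speed schedules of the same jobs in the same order, with requirements $c_j\ge0$ and $c'_j\ge0$ respectively. For $u\le t$, let $Z\equals\{j: r_j\ge u,\ a_j(t)>a'_j(t)\}$. Then
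\[
\Phi(t)+\sum_{j\in Z}(c'_j-c_j)^+\le\Phi(u).
\]
\end{lemma}

\begin{proof}
On $[u,t]$ put $\Psi\equals\sum_{j\in Z}(a_j-a'_j)+\sum_{j\notin Z}(a_j-a'_j)^+$. We have $\Psi(t)=\Phi(t)$ and $\Psi(u)=\Phi(u)-\sum_{j\in Z}(c'_j-c_j)^+$, so it suffices to show that $\Psi$ does not increase.

Jobs of $Z$ have $d_j\ge t$. Hence a jump of $\Psi$ only replaces non-negative terms by zero. Apart from finitely many instants, $[u,t]$ splits into intervals on which the active sets and the set $Z'\equals Z\cup\{j:a_j>a'_j\}$ are constant. On such an interval $\Psi=\sum_{j\in Z'}(a_j-a'_j)$. Every released job of $Z'$ is active in $\cS$. Every job outside $Z'$ that is active in $\cS$ has $a'_j\ge a_j>0$. Lemma~\ref{lem:count}, applied to $Z'$, shows that the slope of $\Psi$ is at most zero.
\end{proof}

If $c'_j\ge c_j$ for all $j$, then $\Phi$ is zero initially and hence always. This recovers the {\em predictability} property of Ha and Liu~\cite{HL94}: a job that misses its deadline still does so when requirements are increased or jobs are added. The second term in Lemma~\ref{lem:contract} yields more. Define
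\[
L(\eps)\equals D_{\max}\left(\lceil1/\eps\rceil+\lceil\log_{1+\eps}(C_\tau/C_{\min})\rceil\right).
\]

\begin{theorem}[Short window]\label{thm:window}
Suppose that a job misses its deadline $t^*$ in an FJP schedule of a scenario of $\tau$. Keep only the jobs released in $[t^*-L(\eps),t^*)$, in the same order. Then that job misses its deadline at speed $1/(1+\eps)$.
\end{theorem}

\begin{proof}
Jobs released at or after $t^*$ play no role. Let $t_0\equals t^*-L(\eps)$. Put $c'_j\equals0$ if $r_j<t_0$, and $c'_j\equals(1+\eps)c_j$ otherwise. Each task has at most one job with $r_j<t_0\le d_j$, so $\Phi(t_0)\le C_\tau$.

Let $t\ge t_0+D_{\max}$ and suppose that $\Phi(t)>0$. Every job with $a_j(t)>a'_j(t)$ has $d_j\ge t$, hence $r_j\ge t-D_{\max}\ge t_0$. The requirements $c_j$ of these jobs sum to at least $\Phi(t)$ and to at least $C_{\min}$. Lemma~\ref{lem:contract} gives
\[
\Phi(t-D_{\max})\ge\Phi(t)+\eps\max\{\Phi(t),C_{\min}\}.
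\]
If $\Phi(t^*)>0$, apply this inequality repeatedly. After $\lceil1/\eps\rceil$ steps the excess is above $C_{\min}$, and each further step multiplies it by at least $1+\eps$. We reach $\Phi(t_0)>C_\tau$, a contradiction. So $\Phi(t^*)=0$, and the job is unfinished at $t^*$ in $\cS'$ as well.
\end{proof}

\begin{corollary}\label{cor:periodic}
Let $\tau$ be periodic, with an FJP order that is invariant under a shift by $P$. If no deadline up to $O_{\max}+P+L(\eps)$ is missed at speed $1/(1+\eps)$, then no deadline is ever missed at speed $1$.
\end{corollary}

\begin{proof}
A miss at speed $1$ up to that instant is excluded by predictability. For a later miss, shift the window of Theorem~\ref{thm:window} back by a multiple of $P$ so that it starts in $[O_{\max},O_{\max}+P)$. The shifted jobs produce a miss at the lower speed, and adding the earlier jobs preserves it.
\end{proof}

In particular, Leung's bound $O_{\max}+2P$ is safe with the speed margin $1+\eps$ whenever $L(\eps)\le P$.

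\paragraph{Observation~1.} The factor $1/\eps$ in Theorem~\ref{thm:window} is needed. Let $\eps=1/q$, and take upon one CPU two periodic tasks with $C_i=q+1$, $D_i=T_i=2q$ and offsets $0$ and $q$. The CPU is overloaded, so EDF eventually fails. Any $\ell\le q/3$ consecutive jobs span $(\ell+1)q$ time units and need only $\ell q(1+\eps)^2\le(\ell+1)q$ at the lower speed. So no window of length $q\lfloor q/3\rfloor\approx D_{\max}/(6\eps)$ shows a miss.

\medskip
A lower speed also makes up for deleting a thin stream of jobs, whatever the size of the job that fails.

\begin{lemma}\label{lem:delete}
Consider an FJP schedule $\cS$ of a finite job set in which all deadlines are at most $t^*$ and a job misses the deadline $t^*$. Let $X$ be a subset such that, for every $x>0$, the jobs of $X$ released at or after $t^*-x$ have total requirement at most $\eps^2x/6$. Then the jobs outside $X$, in the same order, produce a miss at speed $s\equals1/(1+\eps)$.
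\end{lemma}

\begin{proof}
Let $\cS'$ be their schedule at speed $s$, and suppose that it has no miss. For $j\in X$ put $a'_j(t)\equals c_j$ if $t\le r_j$, and $a'_j(t)\equals0$ otherwise. Then $\Phi$ is zero initially and $\Phi(t^*)>0$. By left-continuity there is a last $u<t^*$ with $\Phi(u)=0$. Let $x\equals t^*-u$, and let $y$ be the amount of time in $[u,t^*]$ during which $\cS$ has an idle CPU.

The work done by $\cS$ after $u$ is at least $m(x-y)$, and $\cS'$ completes its jobs by $t^*$. Therefore
\[
m(x-y)\le\sum_ja_j(u)\le\sum_ja'_j(u)\le smx+\eps^2x/6 .
\]
Since $1-s\ge\eps/2$, this gives $y\ge\eps x/3$.

Let $z$ be the number of jobs with $a_j>a'_j$ that $\cS$ runs at a given instant. By Lemma~\ref{lem:count}, $\cS'$ runs at most $z$ such jobs, so the slope of $\Phi$ is at most $-(1-s)z$. On $(u,t^*]$ we have $\Phi>0$, so $z\ge1$ at almost every instant at which $\cS$ has an idle CPU. The only upward jumps of $\Phi$ come from releases in $X$. Hence $\Phi(t^*)\le\eps^2x/6-(\eps/2)y\le0$, a contradiction.
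\end{proof}

\section{Approximate schedulability tests}\label{sec:tests}

We describe a deadline miss by a {\em certificate}, which gives for each time slot a priority threshold beyond which no job can run. We show that a failing system has a certificate in which few distinct jobs meet the threshold of each slot. Such certificates can be searched for without ever storing the waiting jobs. Finally we turn a certificate back into a scenario. Running times omit a polynomial in the length of the input.

\subsection{Task types}

Fix an integer $g\ge100$ and put $\gamma\equals1/g$. Time is rescaled, as specified below, so that $C_{\min}\ge g$. In the new unit let
\[
H\equals\lceil L(\gamma)\rceil+1,\qquad M\equals nH .
\]
We replace each $T_i$ by $\min\{T_i,4H\}$. This is harmless, because every scenario that we return has its releases in an interval shorter than $4H$.

For $x\ge g$, let $\hat x$ be the largest number $q2^e\le x$ with integers $g\le q<2g$ and $e\ge0$. Then $\hat x\le x<(1+\gamma)\hat x$, and there are $O(g\log H)$ rounded values up to $4H$. We partition the tasks into $K$ {\em types} in one of two ways. A type $\theta$ has $N_\theta$ tasks, integer parameters $C_\theta,D_\theta,T_\theta$ and a tolerance $J_\theta$.
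\begin{itemize}
\renewcommand{\labelitemi}{$\triangleright$}
\item {\em Fine types.} Multiply all original parameters by $g$. A {\em class} consists of the tasks with the same $\hat C_i$, the same $D_i$ and the same $\lfloor\log_2T_i\rfloor$. Sort a class of $\nu$ tasks by increasing period and cut it into groups of $\lceil\gamma\nu\rceil$ tasks, the last possibly smaller. Each group is a type, with $C_\theta\equals\hat C_i$, $D_\theta\equals D_i$, $J_\theta\equals2$, and $T_\theta$ its smallest period. With $k$ distinct relative deadlines, $K=O(kg^2\log^2H)$.
\item {\em Coarse types.} Rescale so that $C_{\min}=g$. A type consists of the tasks with the same $(\hat C_i,\hat D_i,\hat T_i)$. Put $C_\theta\equals\hat C_i$, $D_\theta\equals\hat D_i$, $J_\theta\equals4\gamma D_\theta$ and $T_\theta\equals\lceil(1-\gamma)\hat T_i\rceil$. Here $K=O(g^3\log^3H)$.
\end{itemize}

\subsection{Certificates}

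The {\em slots} are the integers $0,\ldots,H-1$, where slot $t$ stands for $[t,t+1)$. The {\em keys} are the multiples of $1/M$ in $[0,H]$. A {\em $T$-window} is an interval $[x,x+T)$.

An {\em item} is a tuple $(\theta,r,f,p)$ made of a type, integers $0\le r<f\le H$ and a key $p$. Its {\em span} is the set of slots in $[r,f)$. It is {\em late} if $f\ge p$. A {\em threshold function} $F$ maps each slot to a key or to $\infty$. An item {\em covers} slot $t$ if $t$ is in its span and $p\le F(t)$. Intuitively, an item is a job of priority $p$ that stays active during its span and can run only in the slots it covers.

\begin{definition}[Certificate]
A {\em certificate} for $m'\ge1$ CPUs consists of a threshold function and a multiset of items, one of which is late, such that:
\begin{itemize}
\item[(V1)] every item has $|p-r-D_\theta|\le J_\theta$ and $f-r\le2D_\theta$;
\item[(V2)] every item covers at least one and at most $(1+8\gamma)C_\theta$ slots;
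\item[(V3)] every slot with $F(t)<\infty$ is covered by at least $m'$ items.
\end{itemize}
It is {\em strict} if, for each $\theta$, every $T_\theta$-window holds the keys of at most $N_\theta$ items of type $\theta$. It is {\em loose} if every $T_\theta$-window holds at most $(1+2\gamma)N_\theta$ of them and every $(1-2\gamma)T_\theta$-window holds at most $N_\theta$. These counts include multiplicities. The {\em width} is the largest number of {\em distinct} items covering one slot.
\end{definition}

For both kinds of types, $J_\theta\le0.04D_\theta$ and $D_\theta\le1.02T_\theta$. Hence (V1) implies
\begin{equation}\label{eq:local}
|p-t|<\tfrac32T_\theta\qquad\text{for every slot $t$ in the span of the item.}
\end{equation}

\begin{lemma}\label{lem:exist}
If $\tau$ is not schedulable at speed $1$, then it has strict certificates
\begin{itemize}
\item[(a)] for $m$ CPUs, of width at most $m$, with either kind of types;
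\item[(b)] for $m$ CPUs, of width $O(Kg^3/\delta^3)$, with coarse types;
\item[(c)] for $\lceil(1-3\gamma)m\rceil$ CPUs, of width $O(Kg^3\log M)$, with coarse types.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Theorem~\ref{thm:window} and a translation, there is a scenario released in $[0,L(\gamma))$ that has a miss by time $L(\gamma)$ under a global-EDF order once its requirements are multiplied by $1+\gamma$. Let $j^*$ miss its deadline $t^*\le L(\gamma)$. Remove the jobs with later deadlines, which do not affect the others. At most $M$ jobs remain. Number them $1,2,\ldots$ by decreasing priority, and let $[r_j,e_j)$ be the interval during which $j$ is active.

Give job $j$ of task $\tau_i\in\theta$ the item
\[
\bigl(\theta,\ \lfloor r_j\rfloor,\ \lceil e_j\rceil,\ \lceil d_j\rceil-1+j/M\bigr),
\]
and extend the span of $j^*$ by the slot $\lceil t^*\rceil$. The keys increase strictly with $j$. Let $F(t)$ be the $m$-th smallest key among the items whose span contains $t$, or $\infty$ if there are fewer than $m$. Each slot is then covered by at most $m$ items, and by exactly $m$ if $F(t)<\infty$. The item of $j^*$ is late. It covers the added slot, which lies in no other span.

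If the item of $j$ covers $t$, then fewer than $m$ jobs of higher priority are ever active in $[t,t+1)$. So $j$ runs whenever it is active in that slot. All but at most three slots of its span lie within $[r_j,e_j)$. Since $C_\theta\ge g$, the item covers at most $(1+\gamma)C_i+3\le(1+6\gamma)C_\theta$ slots. Removing the items that cover nothing gives (V2).

We have $|p-r-D_i|<2$ and $f-r\le D_i+3$, which gives (V1). With coarse types we even have $|p-r-D_\theta|\le3\gamma D_\theta$. Two keys of the same task differ by at least $\lfloor T_i\rfloor\ge T_\theta$, so the certificate is strict.

\smallskip
(b) Start from (a) and keep $F$. For a type $\theta$ let $\lambda\equals\lfloor\gamma C_\theta\rfloor\ge\gamma C_\theta/2$. Round each $r$ down and each $f$ up to a multiple of $\lambda$, capping $f$ at $H$. Each end of a span moves by less than $\lambda$, so (V1)--(V3) still hold.

Now group the items with the same $(\theta,r,f,\lfloor p/\lambda\rfloor)$, and replace each member of a group by a copy of the member with the smallest key. That member satisfies (V1) and (V2), covers every slot that the others cover, and is late if any of them is. Keys move by less than $\lambda$, so those of one task remain at least $\hat T_i-\lambda\ge T_\theta$ apart. Given a type and a slot of the span, each of $r$, $f$ and $\lfloor p/\lambda\rfloor$ has $O(D_\theta/\lambda)=O(g/\delta)$ possible values. This bounds the width.

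\smallskip
(c) Let $\mu\equals\lfloor\gamma^3m/(36K\ln(8M))\rfloor$. If $\mu=0$, the certificate of (a) is already narrow enough. Otherwise start from it, keep $F$, and remove the items of all types with $N_\theta<\gamma m/(3K)$. By~\eqref{eq:local} and strictness, at most $3N_\theta$ items of type $\theta$ cover a slot. So each slot loses at most $\gamma m$ items.

Independently replace each remaining item by $\mu$ copies with probability $(1-\gamma)/\mu$, and remove it otherwise. By Bernstein's inequality, a sum of independent variables in $[0,\mu]$ with mean at most $A$ deviates from its mean by $\gamma A/2$ or more with probability at most $2\exp(-\gamma^2A/(12\mu))$. This is at most $1/(4M)$ when $A\ge\gamma m/(3K)$. Apply it with $A=m$ to the number of items covering each slot. Apply it with $A=N_\theta$ to the number of items of each remaining type $\theta$ in each $T_\theta$-window that starts at an original key of that type. There are at most $2M$ events, so some outcome avoids all of them.

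In that outcome each slot is covered by at most $m$ items, hence by at most $m/\mu$ distinct items. A slot with finite threshold is covered by at least $(1-\gamma)^2m-\gamma m/2\ge(1-3\gamma)m$ items. A $T_\theta$-window holds at most $(1-\gamma/2)N_\theta$ items of type $\theta$, hence at most $N_\theta-1$. We may therefore put back one copy of the late item.
\end{proof}

\begin{lemma}\label{lem:replay}
Take a certificate for $m'$ CPUs and numbers $\sigma\ge1$, $h\ge0$. Replace each item by a job with release time in $[\sigma r-h,\sigma r]$, requirement greater than $\sigma(1+8\gamma)C_\theta+h$, and deadline at most $\sigma p$. Give higher priority to smaller keys, breaking ties arbitrarily. Then a deadline is missed upon $m'$ CPUs.
\end{lemma}

\begin{proof}
Suppose not, so that no job is discarded. We claim that, for every integer $0\le t\le f$, the job of an item has received by time $\sigma t$ at most $h$ plus $\sigma$ times the number of slots before $t$ that the item covers. This is clear for $t\le r$.

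Assume the claim at $t$ for all items, and consider those whose span contains $t$. An item that covers $t$ satisfies the claim at $t+1$. By (V2) its job has more than $\sigma$ work left at time $\sigma t$, so it is active throughout $[\sigma t,\sigma(t+1))$. An item that does not cover $t$ has $p>F(t)$. By (V3), at least $m'$ jobs of higher priority are then active throughout this interval, and its job does not run. This proves the claim.

The job of a late item is thus unfinished at $\sigma f\ge\sigma p$, a contradiction.
\end{proof}

\subsection{Searching for a certificate}

A chronological search would have to remember the queue of preempted jobs. We split time at the slot of largest threshold instead. An item that covers a slot inside the current interval, and whose span contains the splitting slot, must cover that slot too. So only few distinct items link the two sides.

\begin{lemma}\label{lem:search}
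Given the types, $m'$ and $w$, a deterministic algorithm running in time $M^{O(w+Kg)}$ either returns a loose certificate for $m'$ CPUs, or correctly reports that there is no strict certificate for $m'$ CPUs of width at most $w$.
\end{lemma}

\begin{proof}
{\em Buckets.} A {\em bucket} is a set of consecutive keys. We search for a certificate of width at most $w$ together with, for each type $\theta$, a partition of the keys into buckets such that:
\begin{itemize}
\item[(B1)] each bucket has diameter at most $\gamma T_\theta$, and each $T_\theta$-window meets at most $4g$ buckets;
\item[(B2)] each bucket with several keys holds at most $\gamma N_\theta$ items of type $\theta$, and the buckets contained in any one $T_\theta$-window together hold at most $N_\theta$.
\end{itemize}
Every strict certificate has such partitions. Cut at the multiples of $\gamma T_\theta$, list the items of type $\theta$ by key, and make the key of every $\lceil\gamma N_\theta\rceil$-th item a bucket of its own. A $T_\theta$-window contains at most $g$ of these keys, so it meets at most $3g+1$ buckets. The other conditions are immediate.

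Conversely, (B1) and (B2) imply looseness. At most two buckets meet a $T_\theta$-window without being contained in it, and each of them has several keys. Moreover, the buckets meeting a $(1-2\gamma)T_\theta$-window all lie within one $T_\theta$-window.

\smallskip
{\em Pieces.} Add two dummy slots $-1$ and $H$. For slots $a\le b$, the {\em zone} of $[a,b]$ for type $\theta$ is $[a-3T_\theta,b+3T_\theta]$. The zone of a slot $a$ is that of $[a,a]$. For $a<b$, a {\em piece} on $[a,b]$ consists of the following.
\begin{itemize}
\renewcommand{\labelitemi}{$\triangleright$}
\item Thresholds $F(a),\ldots,F(b)$ with $F(t)\le\min\{F(a),F(b)\}$ for $a<t<b$.
\item Items satisfying (V1), with multiplicities at most $n$. Each is either {\em outer}, meaning that it covers $a$ or $b$, or {\em inner}, meaning that its span lies strictly between $a$ and $b$. Inner items satisfy (V2). Every slot of $[a,b]$ satisfies (V3) and is covered by at most $w$ distinct items.
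\item For each type, disjoint buckets that each meet the zone of $[a,b]$ and together contain all its keys. They satisfy (B1) and (B2), where only inner items and windows inside the zone are considered.
\end{itemize}
No item covers a dummy slot, so (V3) forces its threshold to be $\infty$. The objects we seek are therefore exactly the pieces on $[-1,H]$ with a late inner item.

The {\em record} of a piece lists:
\begin{itemize}
\renewcommand{\labelitemi}{$\triangleright$}
\item $a$, $b$, $F(a)$, $F(b)$, and whether some inner item is late;
\item the distinct outer items, each with its multiplicity and the number of slots strictly between $a$ and $b$ that it covers;
\item for each type, the buckets meeting the zone of $a$ or the zone of $b$, each with its number of inner items.
\end{itemize}
A record has $O(w+Kg)$ entries, each with $M^{O(1)}$ possible values.

\smallskip
{\em Gluing.} Take a left piece on $[a,c]$ and a right piece on $[c,b]$ with the same value $F(c)\le\min\{F(a),F(b)\}$. Call an item {\em shared} if it covers $c$, or covers both $a$ and $b$. We form the union of the pieces, counting shared items once, provided that:
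\begin{itemize}
\item[(G1)] both pieces have the same multiset of shared items and the same buckets meeting the zones of $c$;
\item[(G2)] each item that covers $c$ but neither $a$ nor $b$ has its span strictly between $a$ and $b$ and satisfies (V2);
\item[(G3)] the inner items of the union satisfy (B2) for the buckets meeting, and the windows inside, the zones of $c$.
\end{itemize}
The inner items of the union are those of the two pieces and those in (G2).

We check that the union is a piece. An unshared item of the left piece covers no slot of $[c,b]$. This is clear if it is inner. Otherwise it covers $a$, hence neither $c$ nor $b$. If it covered a slot $t$ with $c<t<b$, then $p\le F(t)\le F(c)$ would make it cover $c$. The same holds symmetrically. So every slot is covered by the same items as in its own piece, and (V3) and the width bound persist.

Every window inside the zone of $[a,b]$ lies inside the zone of one of the two pieces, so (B1) persists. Consider next a bucket or a window not checked in (G3). It lies wholly below $c-2T_\theta$ or wholly above $c+2T_\theta$. By~\eqref{eq:local}, the inner items it holds are all inner items of the left piece in the first case, and of the right piece in the second. So (B2) persists too.

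Conditions (G1)--(G3) and the record of the union are determined by the two records. For the numbers of covered slots, add the two counts and the contribution of slot $c$. For the bucket counts, suppose that a bucket meeting the zone of $a$ holds an inner item of the right piece. It then has a key above $c-2T_\theta$ and a key at most $c+3T_\theta$. Thus it meets the zone of $c$, and the right record lists its count. The case of $b$ is symmetric, and the items in (G2) are listed explicitly.

\smallskip
{\em Splitting.} Every piece with $b>a+1$ arises by gluing. Choose $c$ strictly between $a$ and $b$ with $F(c)$ maximal. Give the left piece the items that cover a slot of $[a,c]$, give the right piece those that cover a slot of $[c,b]$, and restrict the thresholds and buckets. Every item goes to at least one side.

An item that covers a slot strictly between $a$ and $c$ covers whichever of $a$ and $c$ lie in its span. So each item of the left piece is inner or outer, and likewise on the right. The remaining conditions on pieces are inherited. By the maximality of $F(c)$, an item goes to both sides exactly when it is shared. Hence (G1) holds, and (G2) and (G3) hold because we started from a piece.

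\smallskip
{\em Algorithm.} A piece with $b=a+1$ is completely described by its record, so these records can be enumerated. For increasing $b-a$, compute all records on $[a,b]$ by trying every $c$ and every pair of records on $[a,c]$ and $[c,b]$. Store one piece for each record. By the above this finds exactly the records of pieces, in time $M^{O(w+Kg)}$.
\end{proof}

\subsection{The tests}

\begin{theorem}[Few CPUs and few relative deadlines]\label{thm:few}
For systems with $k$ distinct relative deadlines upon $m$ CPUs there is a deterministic $\eps$-test with running time
\[
\exp\bigl(O(km^3\eps^{-6}\log^3(nD_{\max}/\eps))\bigr).
\]
\end{theorem}

\begin{proof}
Use fine types with $g\equals\lceil900m/\eps^2\rceil$. Let $\dbf_i(x)\equals C_i\,(\lfloor(x-D_i)/T_i\rfloor+1)^+$. First check, at the integers, that
\begin{equation}\label{eq:dbf}
\sum_i\dbf_i(x)\le mx\qquad\text{for }0\le x\le2H.
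\end{equation}
If this fails at $x$, release every task periodically from time $0$ and return the jobs with deadlines at most $x$. They overload the platform.

Otherwise run Lemma~\ref{lem:search} with $m'=w=m$, and accept if it returns no certificate. Acceptance is correct by Lemma~\ref{lem:exist}(a). The time is $\exp(O(kg^3\log^3M))$, and $M$ is polynomial in $n$, $1/\eps$ and the original $D_{\max}$. It remains to turn a loose certificate into a scenario.

\smallskip
{\em Jobs.} Replace each item by a job with deadline $p-2$, release time $p-2-D_\theta\in[r-4,r]$ and requirement $(1+13\gamma)C_\theta$. Lemma~\ref{lem:replay} applies with $\sigma=1$ and $h=4$, since $5\gamma C_\theta>4$. So these jobs produce a miss under every global-EDF order.

\smallskip
{\em Tasks.} Deal the jobs of type $\theta$ cyclically, in order of release, to $\lfloor(1+2\gamma)N_\theta\rfloor$ {\em virtual tasks}. By looseness, the jobs of a virtual task are released at least $T_\theta$ apart. We now match virtual tasks to real ones within each class, of $\nu$ tasks say.

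If $\gamma\nu\le1$, each type has one real and one virtual task, and we match them. Otherwise, for each group $\theta$ but the first, match $N_\theta$ of its virtual tasks to distinct real tasks of the preceding group. These have periods at most $T_\theta$. At most $\lceil\gamma\nu\rceil+2\gamma\nu\le4\gamma\nu$ virtual tasks of the class remain unmatched. We return the jobs of the matched tasks, with their real requirements $C_i$. This is a scenario of $\tau$.

\smallskip
{\em The miss survives.} Fix any global-EDF order of the returned jobs and extend it to a global-EDF order of all the jobs above. Let $t^*$ be a missed deadline, and ignore the jobs with later deadlines. Let $X$ consist of the remaining jobs of unmatched tasks.

Let $x\le2H$, and let $\tau_i$ be any task in the class of an unmatched virtual task of type $\theta$. We have $T_i<2T_\theta$ and $(1+13\gamma)C_\theta\le2C_i$. So the jobs of that virtual task released at or after $t^*-x$ require at most
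\[
2C_i\,\bigl(\lfloor(x-D_i)/T_\theta\rfloor+1\bigr)^+\le4\dbf_i(x).
\]
Average over $\tau_i$ in the class, sum over the unmatched tasks, and use~\eqref{eq:dbf}. The total for $X$ is at most $16\gamma mx\le(\eps/3)^2x/6$. The bound extends to $x>2H$, because no job is released before $t^*-2H$.

By Lemma~\ref{lem:delete}, the matched jobs produce a miss at speed $1/(1+\eps/3)$. Finally $(1+\eps/3)(1+13\gamma)C_\theta\le(1+\eps)C_i$. By predictability, the returned scenario has a miss at speed $1/(1+\eps)$.
\end{proof}

To treat arbitrary relative deadlines we let the counterexample resolve near-ties. Call a priority order an {\em $\eps$-EDF order} if each job $j$ of each task $\tau_i$ can be given a stamp in $[d_j,d_j+\eps D_i]$ so that smaller stamps have higher priority.

\begin{theorem}[All systems]\label{thm:all}
There is a deterministic algorithm with running time
\[
\exp\bigl(O(\eps^{-6}\log^5(nD_{\max}/\eps))\bigr)
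\]
that either accepts $\tau$, in which case $\tau$ is schedulable upon $m$ CPUs at speed $1$, or returns a scenario and an $\eps$-EDF order with a miss upon $m'\equals\lceil(1-\eps)m\rceil$ CPUs at speed $1/(1+\eps)$. The same holds with $m'=m$ if the exponent is multiplied by $\min\{m,\delta^{-3}\}$.
\end{theorem}

\begin{proof}
Use coarse types with $g\equals\lceil100/\eps\rceil$. Run Lemma~\ref{lem:search} with the width of Lemma~\ref{lem:exist}(c); a certificate for some number of CPUs is also one for fewer. For $m'=m$, use the smaller of the widths in (a) and (b). Accept if no certificate is returned. This is correct, and $K=O(g^3\log^3H)$ gives the stated times.

Given a loose certificate, deal the items of each type cyclically, in order of key, to its $N_\theta$ tasks. Consecutive keys of $\tau_i$ differ by at least $(1-2\gamma)T_\theta\ge(1-3\gamma)\hat T_i$. By (V1), the corresponding values of $r$ differ by at least $(1-11\gamma)\hat T_i\ge(1-12\gamma)T_i$. Put $\sigma\equals1/(1-12\gamma)\le1+14\gamma$. Then the values $\sigma r$ of a task are at least $T_i$ apart, and so are its values $\sigma p$. Moreover,
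\begin{equation}\label{eq:stretch}
D_i\le\sigma(p-r)\le(1+19\gamma)D_i,\qquad \sigma(1+8\gamma)C_\theta\le(1+24\gamma)C_i .
\end{equation}
Release each job at $\sigma r$ and give it the stamp $\sigma p$. By~\eqref{eq:stretch}, this defines a scenario and an $\eps$-EDF order. Lemma~\ref{lem:replay}, with $h=0$ and requirements $(1+\eps)C_i$, yields the miss.
\end{proof}

\begin{theorem}[Bounded ratio, any number of CPUs]\label{thm:ratio}
For systems with $T_{\max}/C_{\min}\le\rho$, where $\rho\ge2$, there is a deterministic $\eps$-test with running time $n^{(\rho/\eps)^{O(1)}}$.
\end{theorem}

\begin{proof}
Proceed as in Theorem~\ref{thm:all} with $g\equals\lceil100\rho/\eps\rceil$, $m'=m$ and the width of Lemma~\ref{lem:exist}(b). All rescaled parameters lie in $[g,g\rho]$. Hence $K$ and the width are $g^{O(1)}$, and $M=(ng)^{O(1)}$. This gives the running time.

Given a loose certificate, assign its items to tasks as before. In the rescaled unit put $h\equals19\gamma D_{\max}$, and release each job at $\sigma p-D_i-h$. This is a scenario. Its deadlines are $\sigma p-h$, so every global-EDF order follows the keys. By~\eqref{eq:stretch}, each release lies in $[\sigma r-h,\sigma r]$, and
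\[
\sigma(1+8\gamma)C_\theta+h\le(1+43\gamma\rho)C_i<(1+\eps)C_i .
\]
Lemma~\ref{lem:replay} yields a miss at speed $1/(1+\eps)$.
\end{proof}

\paragraph{Observation~2.} Unless $\mathrm{P}=\mathrm{NP}$, no $\eps$-test runs in time polynomial in $1/\eps$ and the input length, even for $\rho=40$.

\begin{proof}
In \textsc{3-Partition} we are given $3m$ integers $x_i\in(B/4,B/2)$ with sum $mB$, and ask for $m$ groups of sum $B$. This is NP-complete even when $B$ is polynomial in $m$~\cite{GJ79}. Assume $m\ge2$. Create $3m$ short tasks with $C_i=2x_i$ and a long task with execution time $18B$. All deadlines and periods equal $20B-1$, so $T_{\max}/C_{\min}<40$. Let $\eps\equals1/(20B)$.

Suppose that the groups exist. Release one job of each task at time $0$. Order the short jobs by their start times in a schedule that runs one group on each CPU, and put the long job last. It starts at $2B$ and misses its deadline at speed $1$.

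Suppose that they do not exist, and consider any scenario at speed $1/(1+\eps)$. Since relative deadlines are equal, no job is preempted. While a job waits, the $m$ CPUs are busy with disjoint sets of jobs, containing at most one job of each other task. For a long job, one of these sets has total requirement at most $2(B-1)$. For a short job, at least $m-1$ sets contain no long job, so one has total requirement at most $2mB/(m-1)\le4B$. Every job thus completes within $(1+\eps)(20B-2)<20B-1$ of its release.

An $\eps$-test therefore accepts if and only if the groups do not exist.
\end{proof}

\section{Conclusion}\label{sec:concl}

A small speed margin makes a global FJP schedule forget its past, much as an idle instant does upon one CPU. Combined with a decomposition of failing schedules along their priority threshold, this gives tests of arbitrary accuracy for global-EDF. Speed is the only relaxed quantity in Theorems~\ref{thm:few} and~\ref{thm:ratio}, which are efficient for restricted classes of systems. Theorem~\ref{thm:all} covers all constrained-deadline sporadic systems, but it also relaxes the priority order and the number of CPUs. We do not know whether these two relaxations can be avoided in general, or whether $\log D_{\max}$ can be removed from the exponents.

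\end{document}
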